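\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{\textbf{A family of inverse-free iterative methods converging, in exact arithmetic, to the Drazin inverse of every complex square matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schulz-type methods for the inverse and the Drazin inverse need an initial approximation adapted to the matrix. We construct a family of stationary polynomial iterations that, in exact arithmetic, converge R-superlinearly to the Drazin inverse of every complex square matrix, from every choice of the initial matrices. Each member has two matrix variables and thirteen auxiliary scalars with prescribed rational initial values, and it performs three matrix products per step. It uses no division, norm, conjugate transpose, comparison or knowledge of the index. We show that no one-step polynomial scheme has this property. We also prove that, for large $N$ and eigenvalues in $1\le|z|\le\kappa$ with $\kappa\ge2$, randomized schemes whose coefficients do not depend on the $N\times N$ matrix need $\Theta(N\log\kappa)$ products in the worst case to bring the spectral radius of the residual down to $1/2$ with probability $1/2$. This holds even if conjugate transposes are allowed. For fixed $\kappa$, and after a random rotation of the spectrum, the members of the family come arbitrarily close to this exponent of $N$. The auxiliary scalars require exponentially many digits, and no floating-point stability is claimed.
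\end{abstract}

\section{Introduction}\label{sec:intro}

Inverses and generalized inverses can be approximated with matrix products and linear combinations alone. The first method of this kind was given in 1933 by Schulz \cite{Schulz},
\begin{equation}\label{eq:schulz}
X_{n+1}=X_n(2I-AX_n),\qquad n\ge0.
\end{equation}
In 1966, Ben-Israel and Cohen \cite{BC} studied its convergence to the Moore--Penrose inverse from $X_0=\alpha A^*$, where $0<\alpha<2/\|A\|_2^2$. For the Drazin inverse $A^D$, the usual choice is $X_0=\alpha A^l$, where $l$ is at least the index of $A$ (see \cite{WW,SS}). This choice works only if the spectrum is suitably located. The restriction can be avoided through the formula $A^D=A^l(A^{2l+1})^\dagger A^l$ (see \cite{BG}), which requires the conjugate transpose, a norm estimate and a bound on the index.

In 2026, Cordero, Rani and Torregrosa \cite{CRT} derived from Heun's method a family
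\begin{equation}\label{eq:heun}
X_{n+1}=X_n\,p_\beta(AX_n),\qquad \deg p_\beta\le7,
\end{equation}
of order at least four. They singled out the dependence on the initial approximation as a major limitation of such schemes, and used real dynamics to select the stable members. Their convergence theorem for the Drazin inverse is stated for an arbitrary singular matrix and $\beta\in[\frac{25}{16},\frac52]$, but its proof assumes a small initial residual. This assumption cannot be dropped. For $A=\operatorname{diag}(0,\ii)$, the initial approximation of their experiments is $X_0=2A$. The residual at the eigenvalue $\ii$ is then $3$, and each step raises it at least to the fourth power.

This leads to the question studied here. \emph{Is there one fixed iteration, made only of sums and products, that converges to $A^D$ for every square matrix $A$?} Even for $1\times1$ matrices, this asks for an iteration that computes $1/z$ for all complex $z\ne0$ without division, conjugation or branching.

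A similar question for rational root-finding methods was raised by Smale \cite{Smale}. McMullen \cite{McM} proved that no rational iteration in one variable is generally convergent for polynomials of degree at least four, whereas Shub and Smale \cite{ShS} obtained general convergence by allowing conjugation. For polynomial iterations, the difficulty already appears for the equation $zx=1$, because the maximum principle gives
\begin{equation}\label{eq:max}
\max_{|z|=1}|1-zp(z)|\ge1\quad\text{for every polynomial }p.
\end{equation}
Runge's theorem \cite[Chapter 13]{Rudin} does provide a sequence of polynomials converging pointwise to $1/z$, by leaving out a thin sector that moves. It does not provide a finite recurrence that generates such a sequence.

Methods without transposes have recently been analyzed in terms of matrix--vector products. Derezi\'nski, Epperly and Meyer \cite{DEM} proved that they need $\Omega(N)$ such products, even for orthogonal matrices. Chen, Epperly, Mahoney, Meyer and Urschel \cite{CEMMU} considered the annulus $1\le|z|\le\kappa$, with $\kappa$ large, from which a sector of angle $\theta$ is removed. They showed that the least degree of a residual polynomial that is small on this set has order $\theta^{-2}\kappa^{\pi/\theta}$. These results concern polynomials chosen for a given matrix or a given region.

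In this work, the question is answered affirmatively in exact arithmetic. For each integer $d\ge2$, we construct a scheme of the form
\begin{equation}\label{eq:shape}
\begin{aligned}
Y_{n+1}&=c_{0,n}I+Y_n\big(c_{1,n}I+c_{2,n}AY_n+c_{3,n}(AY_n)^2\big),\\
X_{n+1}&=X_n+c_{4,n}(Y_n-X_n).
\end{aligned}
\end{equation}
Its coefficients are fixed polynomials in thirteen scalars, which start from prescribed rational values and follow a fixed polynomial recurrence. Theorem~\ref{thm:main} shows that, for every complex square matrix $A$ and all initial matrices,
\[
\|X_n-A^D\|_2\le2^{-2^{n/512}}\qquad\text{for } n\ge n_0,
\]
and it bounds $n_0$ in terms of $A$ and the initial matrices. Theorem~\ref{thm:onestep} shows that auxiliary variables are necessary. Theorem~\ref{thm:cost} determines, up to a constant factor, the worst-case cost of inverse-free schemes with coefficients independent of the matrix. It implies that, for eigenvalues in a fixed annulus and after a random rotation, the dependence of \eqref{eq:shape} on the size $N$ is optimal up to a factor $O(N^{1/(d-1)})$.

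The scheme restarts itself at longer and longer intervals. The main obstacle is that a failed attempt grows doubly exponentially. To erase it, a coefficient has to become doubly exponentially small and then return close to one, infinitely often, under a polynomial recurrence with rational data. Lemma~\ref{lem:pulse} solves this problem. Two of the other ingredients have known origins. Switching signals combined with error-contracting maps are used to simulate machines by continuous systems \cite{Branicky,GCB}. The map $3x^2-2x^3$ is McWeeny's purification \cite{McWeeny}; see also \cite{PS} for the suppression of small singular values in Schulz-type methods.

\section{Preliminaries on the iterative schemes}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the spectral norm, $\rho(\cdot)$ is the spectral radius, and $\log$ is the natural logarithm. All operations are exact.

\begin{definition}[Drazin inverse]
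The index of $A\in\C^{N\times N}$ is the least $k\ge0$ such that $A^k$ and $A^{k+1}$ have the same rank. The Drazin inverse $A^D$ is the unique solution $X$ of
\[
A^{k+1}X=A^k,\qquad XAX=X,\qquad AX=XA.
\]
\end{definition}

If $A$ is non-singular, then $A^D=A^{-1}$. In general, the Jordan form shows that $A^D=f(A)$, where $f(z)=0$ near the origin and $f(z)=1/z$ near the nonzero eigenvalues (see \cite{BG}).

\begin{definition}[Stationary polynomial scheme]
A stationary polynomial scheme has finitely many scalar and matrix variables. At each step, the scalars are replaced by fixed polynomials in the scalars, and the matrices are replaced by fixed polynomials in $A$, the matrices and the scalars. These polynomials and the initial scalars do not depend on $A$, on its size or on the step.
\end{definition}

\begin{definition}[R-order of convergence]
A sequence $\{X_n\}$ converges to $X$ with R-order at least $r>1$ if $\|X_n-X\|\le\gamma^{r^n}$ for some $\gamma\in(0,1)$ and all large $n$.
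\end{definition}

The following standard estimate transfers scalar bounds to matrices, diagonalizable or not.

\begin{lemma}\label{lem:cauchy}
Let $A\in\C^{N\times N}$ and $0<r\le1$. If $\phi$ is holomorphic near the union $W$ of the closed discs of radius $r$ centered at the eigenvalues of $A$, then
\[
\|\phi(A)\|\le N(2\|A\|+1)^Nr^{-N}\max_W|\phi|.
\]
\end{lemma}

\begin{proof}
For $z\in\partial W$, we have
\[
\|(zI-A)^{-1}\|\le\frac{\|zI-A\|^{N-1}}{|\det(zI-A)|}\le(2\|A\|+1)^{N-1}r^{-N}.
\]
The length of $\partial W$ is at most $2\pi N$, so the result follows from Cauchy's formula.
\end{proof}

In Section~\ref{sec:scalar}, we construct the scalar recurrences. The matrix family and its convergence are treated in Section~\ref{sec:matrix}. Section~\ref{sec:dynamics} shows that one-step schemes cannot converge for all matrices, and Section~\ref{sec:cost} analyzes the computational cost.

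\section{Proposed scalar schemes}\label{sec:scalar}

We fix the constants and the polynomial
\[
K=2^{10},\qquad M=32K=2^{15},\qquad \psi(x)=1-(1-x^M)^M.
\]
They have not been optimized. The polynomial $\psi$ is increasing on $[0,1]$ and maps this interval onto itself. For $0\le e\le1$, Bernoulli's inequality gives
\begin{equation}\label{eq:psi}
\psi(e)\le Me^M,\qquad 1-\psi(1-e)\le(Me)^M.
\end{equation}
Both bounds are at most $e^{M/2}$ if $e\le M^{-2}$. It is convenient to number the steps from $n=2$.

\subsection{A recurrence that detects the powers of two}

Consider five scalars $w,p,q,u,v$, write $\omega_n=\psi(w_nu_n)$, and iterate
\begin{equation}\label{eq:pulse}
\begin{gathered}
w_{n+1}=w_n^K,\qquad p_{n+1}=p_n^{K/4},\qquad q_{n+1}=q_n^{K/2},\\
u_{n+1}=(u_nv_n)^{2K}+\omega_n(q_np_n^2)^{2K},\qquad
v_{n+1}=v_n^{4K}+\omega_np_n^{4K}.
\end{gathered}
\end{equation}
The initial values are
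\[
w_2=v_2=2^{-K^2},\qquad u_2=2^{K^2},\qquad p_2=2^{-K^2/16},\qquad q_2=2^{K^2/2}.
\]
Hence $w_n=2^{-K^n}$, $p_n=2^{-(K/4)^n}$ and $q_n=2^{2(K/2)^n}$.

\begin{lemma}\label{lem:pulse}
Let $n\ge2$. If $n$ is a power of two, then $1-K^{-2n}\le\omega_n\le1$. Otherwise, $0\le\omega_n\le2^{-K^n}$.
\end{lemma}

\begin{proof}
Let $\tau(n)$ be the least power of two with $\tau(n)\ge n$. Put $\chi_n=2^{n-\tau(n)}$ and
\[
\hat u_n=2^{K^n(2\chi_n-\chi_n^2)},\qquad \hat v_n=2^{-K^n\chi_n^2}.
\]
Then
\[
w_n\hat u_n=2^{-K^n(1-\chi_n)^2},
\]
which equals $1$ if $n$ is a power of two, and is at most $2^{-K^n/4}$ otherwise. Moreover, $\chi_{n+1}=2^{1-n}$ in the first case and $\chi_{n+1}=2\chi_n$ in the second. Comparing exponents, we obtain
\begin{equation}\label{eq:ideal}
(\hat u_{n+1},\hat v_{n+1})=
\begin{cases}
\big((q_np_n^2)^{2K},\,p_n^{4K}\big),&n\text{ a power of two},\\[2pt]
\big((\hat u_n\hat v_n)^{2K},\,\hat v_n^{4K}\big),&\text{otherwise}.
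\end{cases}
\end{equation}

Define $e_n=\max\{|\log(u_n/\hat u_n)|,|\log(v_n/\hat v_n)|\}$. We prove by induction that $u_n$ and $v_n$ stay positive and that $e_T\le K^{-2T}$ for every power of two $T\ge2$. This holds for $T=2$, since $e_2=0$.

Assume that it holds for $T$. Then $|1-(w_Tu_T)^M|\le2Me_T\le K^{-T}$. Since $M$ is even,
\begin{equation}\label{eq:on}
0\le1-\omega_T\le K^{-MT}.
\end{equation}
We also have $v_T\le2^{1-K^T}$ and $u_Tv_T\le2$. Therefore,
\[
\max\Big\{\frac{v_T}{p_T},\frac{u_Tv_T}{q_Tp_T^2}\Big\}\le2^{-(K/4)^T}\le K^{-10T}.
\]
By \eqref{eq:pulse} and \eqref{eq:ideal}, both $u_{T+1}/\hat u_{T+1}$ and $v_{T+1}/\hat v_{T+1}$ lie between $\omega_T$ and $\omega_T+K^{-10T}$. Hence $e_{T+1}\le2K^{-10T}$.

Now let $T<n<2T$, and suppose that $e_n\le1/2$. Then $0<w_nu_n\le2^{-K^n/8}$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:off}
0\le\omega_n\le M\,2^{-4K^{n+1}}.
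\end{equation}
We have $(q_np_n^2)^{2K}\le2^{K^{n+1}}$ and $\hat u_{n+1}\ge1$, as well as $p_n\le1$ and $\hat v_{n+1}\ge2^{-K^{n+1}}$. Thus the two terms of \eqref{eq:pulse} that contain $\omega_n$, divided by $\hat u_{n+1}$ and $\hat v_{n+1}$ respectively, are at most $\omega_n2^{K^{n+1}}\le K^{-10T}$. Using \eqref{eq:ideal} again,
\[
e_{n+1}\le4Ke_n+K^{-10T}.
\]
It follows that $e_n\le2(5K)^{n-T-1}K^{-10T}\le K^{-8T}$ for $T<n\le2T$. This justifies the assumption $e_n\le1/2$ and completes the induction. The statement follows from \eqref{eq:on} and \eqref{eq:off}.
\end{proof}

\subsection{Choice of the weights}

We say that the step $n$ is in \emph{phase} $i\in\mathbb{Z}/6\mathbb{Z}$ if $2^j<n\le2^{j+1}$ for some $j\equiv i\pmod6$. Six weights keep track of the phase:
\begin{equation}\label{eq:weights}
g_{i,n+1}=\psi\big((1-\omega_n)g_{i,n}+\omega_ng_{i-1,n}\big),\qquad i\in\mathbb{Z}/6\mathbb{Z},
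\end{equation}
with $g_{0,2}=1$ and $g_{i,2}=0$ for $i\ne0$. Let $\hat g_{i,n}$ be $1$ if $n$ is in phase $i$, and $0$ otherwise.

\begin{lemma}\label{lem:weights}
All the weights lie in $[0,1]$, and they satisfy:
\begin{enumerate}[label=(\roman*)]
\item $|g_{i,n}-\hat g_{i,n}|\le K^{-2n}$ for every $n\ge2$;
\item $|g_{i,n}-\hat g_{i,n}|\le2^{-5^n}$ if $n$ is a power of two;
\item $g_{i,n}\le2^{-5^n}$ if $n$ is neither in phase $i$ nor in phase $i+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument of $\psi$ in \eqref{eq:weights} is a convex combination, so the weights stay in $[0,1]$. Let $\Delta_n=\max_i|g_{i,n}-\hat g_{i,n}|$. Let $\eta_n=1-\omega_n$ if $n$ is a power of two, and $\eta_n=\omega_n$ otherwise. The argument of $\psi$ differs from $\hat g_{i,n+1}$ by at most $\Delta_n+\eta_n$. If $\Delta_n\le K^{-2n}$, this sum is at most $2K^{-2n}\le M^{-2}$, and \eqref{eq:psi} yields
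\begin{equation}\label{eq:round}
\Delta_{n+1}\le(\Delta_n+\eta_n)^{M/2}\le\max\{\Delta_n,\eta_n\}^K.
\end{equation}
Since $\Delta_2=0$, this proves (i) by induction.

Let $T\ge2$ be a power of two. By \eqref{eq:round} and Lemma~\ref{lem:pulse}, $\Delta_{T+l}\le2^{-K^l}$ for $1\le l\le T$. In particular, $\Delta_{2T}\le2^{-K^T}$, which proves (ii).

Finally, suppose that the steps $T<n\le2T$ are neither in phase $i$ nor in phase $i+1$. Then $\hat g_{i,T}=\hat g_{i-1,T}=0$, so $g_{i,T+1}\le\psi(\Delta_T)\le2^{-K^{T/2}}$. This bound persists up to $n=2T$, because $g_{i,n+1}\le\psi(g_{i,n}+\omega_n)$ and $\omega_n\le2^{-K^n}$ for $T<n<2T$. As $K^{T/2}\ge K^{n/4}\ge5^n$, we obtain (iii).
\end{proof}

\subsection{A damped scheme for the reciprocal}

The iterates of the M\"obius map $x\mapsto(1+h)x/(1+hx)$, with $h>0$, converge to $1$ outside the closed negative real axis. We replace its denominator by three terms of the geometric series. The next result shows that only a sector of angle $O(h)$ is lost.

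\begin{lemma}\label{lem:damped}
Let $0<h\le1/200$ and $h/2\le h_j\le h$. Suppose that $0<|x_0|\le1$ and $|\arg x_0|\le\pi-400h$, and define
\[
x_{j+1}=(1+h_j)x_j(1-h_jx_j+h_j^2x_j^2),\qquad\theta_j=\prod_{l<j}(1+h_l)^{-1}.
\]
Then, for every $j$,
\[
0<|x_j|\le\frac1{50h},\qquad\Big|\frac1{x_j}-1\Big|\le\theta_j\Big(1+\frac1{|x_0|}\Big)+13h.
\]
\end{lemma}

\begin{proof}
Put $\sigma=100h\le1/2$, $\zeta_j=1/x_j$ and $r=|\zeta_0|\ge1$. If $|\zeta_j|\ge2h$, then
\begin{equation}\label{eq:mob}
\zeta_{j+1}=\frac{\zeta_j+h_j}{(1+h_j)(1+h_j^3\zeta_j^{-3})},\qquad
\Big|\zeta_{j+1}-\frac{\zeta_j+h_j}{1+h_j}\Big|\le\frac{2h^3}{|\zeta_j|^2}.
\end{equation}
We compare $\zeta_j$ with $\hat\zeta_j=\theta_j\zeta_0+1-\theta_j$, which satisfies $\hat\zeta_{j+1}=(\hat\zeta_j+h_j)/(1+h_j)$.

Let $\xi_j=\theta_jr-(1-\theta_j)$. Since $\cos(\frac12\arg\zeta_0)\ge\sin(200h)\ge\sigma$, we have
\begin{equation}\label{eq:dist}
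\begin{aligned}
|\hat\zeta_j|^2&\ge\xi_j^2+4\sigma^2\theta_jr(1-\theta_j)\\
&=(1-\sigma^2)\xi_j^2+\sigma^2(\theta_jr+1-\theta_j)^2\ge\tfrac12\xi_j^2+\sigma^2.
\end{aligned}
\end{equation}
Assume that $|\zeta_j-\hat\zeta_j|\le\sigma/8$ for all $j<n$. Then $|\zeta_j|\ge|\hat\zeta_j|/2\ge2h$ for these $j$, and \eqref{eq:mob} gives
\[
|\zeta_n-\hat\zeta_n|\le8h^3\sum_{j<n}\frac{(1+h/2)^{-(n-1-j)}}{\frac12\xi_j^2+\sigma^2}.
\]
Because $\xi_j-\xi_{j+1}=h_j(1+\xi_{j+1})$, the values $\xi_j\ge-1/2$ are at least $h/4$ apart. Their contribution to the sum is at most
\[
\frac2{\sigma^2}+\frac4h\int_{\mathbb{R}}\frac{d\xi}{\frac12\xi^2+\sigma^2}\le\frac{18}{h\sigma}.
\]
The other terms contribute at most $8(2+h)/h\le9/(h\sigma)$. Hence $|\zeta_n-\hat\zeta_n|\le216h^2/\sigma\le\sigma/8$. By induction, this holds for every $n$. Together with \eqref{eq:dist}, it gives both assertions.
\end{proof}

\section{Family of matrix iterative schemes}\label{sec:matrix}

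Fix an integer $d\ge2$. The last two scalars are
\begin{equation}\label{eq:slow}
t_{n+1}=t_n-t_n^{d+1},\qquad\alpha_{n+1}=\Big(1-\frac{t_n^{d-1}}{4d}\Big)\alpha_n,\qquad t_2=\alpha_2=\frac12.
\end{equation}
We write $h_n=t_n^{d-1}$ and $s_n=\alpha_n(1+1000\,\ii\,h_n)$, and we define
\[
\mathcal{D}_n(Y)=(1+h_n)Y\big(I-h_nAY+h_n^2(AY)^2\big),\qquad
\mathcal{P}(Y)=Y\big(3AY-2(AY)^2\big).
\]
The proposed scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
Y_{n+1}&=g_{0,n}s_nI+g_{1,n}\mathcal{D}_n(Y_n)+(1-g_{0,n}-g_{1,n})\mathcal{P}(Y_n),\\
X_{n+1}&=X_n+g_{4,n}(Y_n-X_n),\qquad n\ge2.
\end{aligned}
\end{equation}
Together with \eqref{eq:pulse}, \eqref{eq:weights} and \eqref{eq:slow}, it is a stationary polynomial scheme with coefficients in $\mathbb{Q}(\ii)$. It has the form \eqref{eq:shape}, so each step needs three matrix products.

Phase $0$ restarts $Y$, and phase $1$ applies the damped scheme. Phases $2$ to $5$ refine the result and remove the part that belongs to the zero eigenvalue. Phase $4$ also copies $Y$ into $X$. The sector lost in phase $1$ approaches the negative real axis from above without touching it, so each eigenvalue lies in it only finitely often.

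Let $a=3+\|A\|+\|X_2\|+\|Y_2\|$. For a large absolute constant $C$, the numbers $b_n=Ca(1+\|Y_n\|)$ satisfy $b_{n+1}\le b_n^3$, and $b_n^3$ also bounds $|s_n|$, $\|\mathcal{D}_n(Y_n)\|$ and $\|\mathcal{P}(Y_n)\|$. Moreover, $X_n$ is a convex combination of $X_2,Y_2,\dots,Y_{n-1}$. Hence
\begin{equation}\label{eq:apriori}
|s_n|,\ \|X_n\|,\ \|Y_n\|,\ \|\mathcal{D}_n(Y_n)\|,\ \|\mathcal{P}(Y_n)\|\ \le\ (Ca^2)^{3^n}\le2^{4^n},
\end{equation}
where the last inequality holds for $n\ge C'(1+\log\log a)$, with $C'$ absolute.

In the rest of this section, $T$ has the form $2\cdot64^j$. Thus $T$ is the last step of a phase $0$, and the next phases $1,\dots,5$ end at $2T$, $4T$, $8T$, $16T$ and $32T$. If \eqref{eq:apriori} holds for $n=T$, then Lemma~\ref{lem:weights}(ii) gives
\begin{equation}\label{eq:reset}
\|Y_{T+1}-s_TI\|\le2^{2+4^T-5^T},
\end{equation}
whatever happened in the previous steps.

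\subsection{Convergence analysis for scalars}

Let $y_n(z)$ be the value of $Y_n$ for the $1\times1$ matrix $A=z$ and $X_2=Y_2=0$. It is a polynomial in $z$. Put $H=(dT)^{1/d}/d$ and $h=h_T$, and consider the sets
\[
\Omega_T^0=\{|z|\le8^{-T}\},\qquad
\Omega_T^1=\big\{e^{\xi+\ii\varphi}:\ |\xi|\le H/8,\ -\pi-100h\le\varphi\le\pi-1900h\big\}.
\]
They are disjoint. Let $f=0$ on $\Omega_T^0$ and $f(z)=1/z$ on $\Omega_T^1$.

\begin{proposition}\label{prop:scalar}
If $T$ exceeds a constant depending only on $d$, then every $z\in\Omega_T^0\cup\Omega_T^1$ satisfies
\[
|y_n(z)|\le8^T\quad(T<n\le32T),\qquad |y_n(z)-f(z)|\le2^{-8^T}\quad(8T<n\le32T).
\]
\end{proposition}

\begin{proof}
All the estimates below are for large $T$ and are uniform in $z$. The sequence $t_n$ decreases to zero, and $t_{n+1}^{-d}-t_n^{-d}\to d$. Hence $h_n\sim(dn)^{-1+1/d}$. It follows that $h/2\le h_n\le h$ for $T<n\le2T$, that $900h\le\arg s_T\le1000h$, and that
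\begin{equation}\label{eq:asym}
\log\frac1{|s_T|}\sim\frac H4,\qquad\sum_{T<n\le2T}\log(1+h_n)\sim d(2^{1/d}-1)H.
\end{equation}
Note that $d(2^{1/d}-1)\ge\log2>3/8$. Since $\log|z|\le H/8=o(T)$, the estimate \eqref{eq:reset} applies, and it gives $|y_{T+1}-s_T|\le K^{-T}$.

\medskip\noindent\textbf{Phase 1.}
Define $\tilde y_{T+1}=s_T$ and $\tilde y_{n+1}=\mathcal{D}_n(\tilde y_n)$ for $T<n\le2T$.

If $z\in\Omega_T^1$, then $|\arg(zs_T)|\le\pi-800h$ and $0\le\log(1/|zs_T|)\le(\frac38+o(1))H$. We apply Lemma~\ref{lem:damped} to the sequence $z\tilde y_n$. It gives
\begin{equation}\label{eq:tube}
|z\tilde y_n|\le\frac1{50h},\qquad|\tilde y_n|\le2^T\qquad(T<n\le2T+1),
\end{equation}
and, by \eqref{eq:asym}, it also gives $z\tilde y_{2T+1}=1+o(1)$. If $z\in\Omega_T^0$, then $|\tilde y_{n+1}|\le2|\tilde y_n|$ as long as $|z\tilde y_n|\le1$. So \eqref{eq:tube} holds in this case too.

On the disc $|y-\tilde y_n|\le8^{-T}$, we have $|hzy|\le1/10$. Therefore $|\mathcal{D}_n'(y)|\le2$ there. Since $1/h=O(T)$, the numbers $|s_n|$, $|\mathcal{D}_n(y)|$ and $|\mathcal{P}(y)|$ are at most $4^T$. While $y_n$ lies in this disc, Lemma~\ref{lem:weights}(i) yields
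\[
|y_{n+1}-\tilde y_{n+1}|\le2|y_n-\tilde y_n|+4^{T+1}K^{-2T}\le2|y_n-\tilde y_n|+K^{-T}.
\]
By induction, $|y_n-\tilde y_n|\le2^{T+1}K^{-T}\le8^{-T}$ for $T<n\le2T+1$.

\medskip\noindent\textbf{Phases 2 to 5.}
Let $r=\max\{|z|,8^{-T}\}$ and $\epsilon_n=4r|y_n-f(z)|$. The analysis of phase $1$ gives $\epsilon_{2T+1}\le1/4$ on both sets. We use the identities
\[
\mathcal{P}(y)=zy^2(3-2zy),\qquad\mathcal{P}(y)-\frac1z=-z\Big(y-\frac1z\Big)^2(1+2zy).
\]
If $\epsilon_n\le1/4$, they show that $4r|\mathcal{P}(y_n)-f(z)|\le\epsilon_n^2$. In that case, we also have $|zy_n|\le17/16$ and $|y_n|\le8^T$. Consequently,
\[
\epsilon_{n+1}\le\epsilon_n^2+16^T(g_{0,n}+g_{1,n}).
\]
For $2T<n\le32T$, the last term is at most $1/8$ by Lemma~\ref{lem:weights}(i). So the bound $\epsilon_n\le1/4$ persists, and the first assertion follows.

Let $\gamma=2^{-16^T}$. For $4T<n\le32T$, Lemma~\ref{lem:weights}(iii) shows that the last term is at most $\gamma^2/4$. Thus $2\epsilon_{n+1}\le\max\{2\epsilon_n,\gamma\}^2$. Starting from $2\epsilon_{4T+1}\le1/2$, we obtain $2\epsilon_n\le\gamma$ for $8T<n\le32T$. Since $r\ge8^{-T}$, this proves the second assertion.
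\end{proof}

\subsection{Convergence analysis for the standard and Drazin inverses}

Let $\lambda$ range over the nonzero eigenvalues of $A$, take $\arg\lambda\in[-\pi,\pi)$, and define
\[
L(A)=\max_\lambda\big|\log|\lambda|\big|,\qquad\delta(A)=\min_\lambda(\pi-\arg\lambda).
\]
If $A$ is nilpotent, we put $L(A)=0$ and $\delta(A)=1$. Note that $\delta(A)>0$ for every matrix, including those with negative eigenvalues.

\begin{theorem}\label{thm:main}
For every integer $d\ge2$, there is a constant $C_d$ with the following property. Let $A,X_2,Y_2\in\C^{N\times N}$ be arbitrary, and put $a=3+\|A\|+\|X_2\|+\|Y_2\|$. Then the sequence generated by \eqref{eq:scheme}, in exact arithmetic and with the prescribed initial scalars, satisfies
\[
\|X_n-A^D\|\le2^{-2^{n/512}}
\]
for all
\begin{equation}\label{eq:n0}
n\ge C_d\Big(1+L(A)^d+\delta(A)^{-d/(d-1)}+\log N+\log\log a\Big).
\end{equation}
In particular, $X_n\to A^D$ with R-order at least $2^{1/512}$, and $X_n\to A^{-1}$ if $A$ is non-singular.
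\end{theorem}

\begin{proof}
Let $T=2\cdot64^j$ exceed a large multiple, depending only on $d$, of the bracket in \eqref{eq:n0}. Put $\Gamma=N(2a)^N8^{TN}$. Then \eqref{eq:apriori} holds for $n\ge T$, and
\begin{equation}\label{eq:cond}
L(A)+1\le H/8,\qquad2000h\le\delta(A),\qquad8^{-T}e^{H/8}\le h,\qquad\Gamma^{224T}\le2^{4^T}.
\end{equation}
By the first three conditions, the discs of radius $8^{-T}$ centered at the nonzero eigenvalues lie in $\Omega_T^1$. The disc centered at the origin is $\Omega_T^0$.

Let $\bar Y_n=y_n(A)$, which is the sequence generated from the initial matrix $0$. Lemma~\ref{lem:cauchy} and Proposition~\ref{prop:scalar} give
\[
\|\bar Y_n\|\le8^T\Gamma\le\Gamma^2\quad(T<n\le32T),\qquad
\|\bar Y_n-A^D\|\le\Gamma\,2^{-8^T}\quad(8T<n\le32T).
\]

Next, we compare $\bar Y_n$ with $Y_n$, which need not commute with $A$. Both satisfy \eqref{eq:reset}, so
\[
\|Y_{T+1}-\bar Y_{T+1}\|\le2^{3+4^T-5^T}.
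\]
The first line of \eqref{eq:scheme} is cubic in $Y_n$. For $T<n\le32T$, its Lipschitz constant on the unit ball centered at $\bar Y_n$ is $O(a^2\Gamma^4)$, hence at most $\Gamma^7$. By induction and \eqref{eq:cond}, $Y_n$ stays in these balls and
\[
\|Y_n-\bar Y_n\|\le\Gamma^{224T}\,2^{3+4^T-5^T}\le2^{-4^T-3}\qquad(T<n\le32T).
\]
Since also $\Gamma\,2^{-8^T}\le2^{-4^T-3}$, we conclude that
\begin{equation}\label{eq:Ygood}
\|Y_n-A^D\|\le2^{-4^T-2}\qquad(8T<n\le32T).
\end{equation}
The same argument applies with $64T$ in place of $T$.

It remains to follow $X_n$. We distinguish three kinds of steps.
\begin{itemize}
\item The step $n=16T$ is the last one of a phase $4$. By Lemma~\ref{lem:weights}(ii) and \eqref{eq:apriori}, $\|X_{n+1}-Y_n\|\le2^{1+4^n-5^n}$.
\item For $16T<n\le32T$ and for $512T<n\le1024T$, the matrix $X_{n+1}$ is a convex combination of $X_n$ and $Y_n$, and $Y_n$ satisfies the bound in \eqref{eq:Ygood}.
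\item The steps $32T<n\le512T$ are in phases $0$ to $3$. By Lemma~\ref{lem:weights}(iii) and \eqref{eq:apriori}, $\|X_{n+1}-X_n\|\le2^{1+4^n-5^n}$.
\end{itemize}
Therefore, for $16T<n\le1024T$,
\[
\|X_n-A^D\|\le2^{-4^T-2}+\sum_{l\ge16T}2^{1+4^l-5^l}\le2^{-4^T}\le2^{-2^{n/512}}.
\]
Every $n>32$ lies in one of the intervals $(16T,1024T]$, and then $T\ge n/1024$. So the theorem holds for a sufficiently large $C_d$.
\end{proof}

\begin{corollary}\label{cor:rational}
For every $r>1$, there is a stationary polynomial scheme, with rational coefficients and rational initial scalars, one of whose matrix variables converges to $A^D$ with R-order at least $r$, for every complex square matrix $A$ and all initial matrices.
\end{corollary}

\begin{proof}
In \eqref{eq:scheme}, substitute $Y=Y'+\ii Y''$ and $X=X'+\ii X''$, and collect the terms with and without the factor $\ii$. This gives a scheme with rational coefficients in four matrix variables. For complex values of these variables, the pair $(X'+\ii X'',Y'+\ii Y'')$ follows \eqref{eq:scheme} for $A$. The entrywise conjugate of $(X'-\ii X'',Y'-\ii Y'')$ follows \eqref{eq:scheme} for $\overline A$. By Theorem~\ref{thm:main}, both $X_n'\pm\ii X_n''$, and hence $X_n'$, are within $2^{-2^{n/512}}$ of $A^D$ for large $n$. It remains to regard $\lceil512\log_2r\rceil$ consecutive steps as one step.
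\end{proof}

By \eqref{eq:max}, no stationary polynomial scheme started from fixed initial values converges uniformly on the unit circle. Thus the number of steps must depend on the arguments of the eigenvalues, as it does in \eqref{eq:n0}.

\section{Dynamical analysis of one-step schemes}\label{sec:dynamics}

We now show that Theorem~\ref{thm:main} has no analogue without auxiliary variables. The result covers \eqref{eq:schulz} and every member of \eqref{eq:heun}, stable or not, started from $X_0=\alpha A^l$ with fixed $\alpha$ and $l$.

\begin{theorem}\label{thm:onestep}
Let $\Phi$ and $\phi$ be polynomials with complex coefficients, and consider
\[
X_0=\phi(A),\qquad X_{n+1}=\Phi(A,X_n).
\]
Every disc centered at the origin contains a nonempty open set $U$ such that $X_n$ does not converge to $A^D$ if $A$ has an eigenvalue in $U$.
\end{theorem}

\begin{proof}
We have $X_n=x_n(A)$, where $x_0=\phi$ and $x_{n+1}(z)=\Phi(z,x_n(z))$. By applying $X_n$ to an eigenvector, it suffices to find an open set of $z\ne0$ in the disc for which $x_n(z)\not\to1/z$.

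Suppose first that $\Phi(z,x)$ has degree at least two in $x$. Choose a circle $|z|=r$ inside the disc on which its leading coefficient does not vanish. There is $R>0$ such that $|\Phi(z,x)|\ge2|x|$ whenever $|x|>R$ and $z$ is near this circle. If $|x_n(z_0)|>R$ for some $n$ and some $z_0$ on the circle, then the orbit tends to infinity for all $z$ near $z_0$. Otherwise, the maximum principle gives $|x_n(z)|\le R$ for all $n$ and $|z|\le r$. Convergence then fails for $0<|z|<\min\{r,1/R\}$.

Suppose now that $\Phi(z,x)=b(z)x+c(z)$. We may assume that $x_n(z)\to1/z$ for infinitely many $z$. Then $b(z)=1-zc(z)$ identically, and
\[
1-zx_n(z)=b(z)^n(1-z\phi(z)).
\]
Since $b(0)=1$, the polynomial $b$ is either constant or an open map, so $|b|\ge1$ on a nonempty open subset of the disc. Removing the origin and the zeros of $1-z\phi(z)$ gives $U$.
\end{proof}

\section{Computational cost}\label{sec:cost}

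The dependence on $\delta(A)$ can be removed by one random choice. Let $\theta$ be uniform in $[0,2\pi)$, apply \eqref{eq:scheme} to $e^{\ii\theta}A$ from $X_2=Y_2=0$, and multiply the output by $e^{\ii\theta}$. With probability at least $1/2$, we have $\delta(e^{\ii\theta}A)\ge\pi/N$. By Theorem~\ref{thm:main}, the error is then at most $\varepsilon\in(0,1)$ after
\begin{equation}\label{eq:cost}
O_d\Big(N^{1+1/(d-1)}+L(A)^d+\log\log\frac{3+\|A\|}{\varepsilon}\Big)
\end{equation}
matrix products. We compare this with a much larger class of methods, which need not be stationary.

\begin{definition}[Scheme with prescribed coefficients]
Such a scheme starts from $I$ and $A$, and computes a matrix $X$ by linear combinations, conjugate transpositions and at most $m$ matrix products. Its operations and coefficients may be random and may depend on $N$ and on a parameter $\kappa$, but they are independent of $A$.
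\end{definition}

For each outcome of the random choices, $X$ is a noncommutative polynomial in $A$ and $A^*$ of degree at most $2^m$. We need two auxiliary results. They are elementary forms of the classical estimates of Ahlfors, Carleman and Beurling (see \cite{GM}), and we include their proofs.

\begin{lemma}\label{lem:area}
Let $m\ge20$ be an integer and $0<L\le m$. Let $\lambda=e^{\xi+\ii\varphi}$, with $(\xi,\varphi)$ uniform in $[0,L]\times[0,2\pi)$. If $F$ is a polynomial of degree at most $2^{m+3}$ with $F(0)=1$, then
\[
\mathbb{P}\big(|F(\lambda)|>\tfrac12\big)\ge\frac L{8\pi m}.
\]
\end{lemma}

\begin{proof}
Let $\mu(\xi)=\max_{|z|=e^\xi}\log(2|F(z)|)$. By the maximum principle, applied to $F$ and to its reversed polynomial, $\mu$ is nondecreasing, $\mu\ge\log2$, and $\mu(L)\le\mu(0)+2^{m+3}L$. Hence $\mu(L)/\mu(0)\le e^m$.

Put $r=L/m\le1$. For $1\le j\le m$, choose a point $\zeta_j$ with real part $(j-\frac12)r$ such that $e^{\zeta_j}$ attains the maximum defining $\mu$. Let $\nu_j$ be the fraction of the disc $|\zeta-\zeta_j|<r/2$ on which $|F(e^\zeta)|>1/2$. The function $\log^+(2|F(e^\zeta)|)$ is subharmonic. It is at most $\mu(jr)$ on this disc, and it vanishes where $|F(e^\zeta)|\le1/2$. The mean value inequality gives
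\[
\mu((j-1)r)\le\mu((j-\tfrac12)r)\le\nu_j\,\mu(jr).
\]
Thus $\prod_j\nu_j\ge e^{-m}$, and the arithmetic--geometric mean inequality yields $\sum_j\nu_j\ge m/e$. The discs are disjoint modulo $2\pi\ii$. So the probability is at least
\[
\frac1{2\pi L}\cdot\frac{\pi r^2}4\cdot\frac me\ge\frac L{8\pi m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scales}
Let $m\ge20$ be an integer, $R=2^{m+7}$ and $\tau_0>0$. Let $\tau=\tau_0R^{2j}u$, where $j$ is uniform in $\{1,\dots,22m\}$ and $u$ is independent and uniform in $[1,2]$. If $G$ is a polynomial of degree at most $2^{m+4}$ with $G(0)=1$, then $\mathbb{P}(|G(\tau)|\le\frac12)\le\frac12$.
\end{lemma}

\begin{proof}
Write $G(\tau)=\prod(1-\tau/z)$, where $z$ ranges over the roots. Fix $j$, put $\tau_j=\tau_0R^{2j}$, and let $n_j$ be the number of roots with $|z|<\tau_j/R$. Each of these roots contributes a factor of modulus at least $e$. The roots with $|z|\ge\tau_jR$ contribute a product of modulus at least $1-2^{m+4}\cdot2/R=3/4$.

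There remain $n_{j+1}-n_j$ roots. For each of them, $|1-\tau/z|\ge1/2$ if $|z|\ge4\tau_j$, and $|1-\tau/z|\ge|u-\operatorname{Re}(z/\tau_j)|/4$ otherwise. In both cases, the mean of $\log^+(1/|1-\tau/z|)$ over $u$ is at most $4$. If $|G(\tau)|\le1/2$, the sum of these logarithms is at least $n_j+\log\frac32\ge\frac25(n_j+1)$. By Markov's inequality,
\[
\mathbb{P}\big(|G(\tau)|\le\tfrac12\mid j\big)\le\min\Big\{1,\,10\,\frac{n_{j+1}-n_j}{n_j+1}\Big\}\le11\log\frac{n_{j+1}+1}{n_j+1}.
\]
The sum over $j$ is at most $11\log(2^{m+4}+1)\le11m$, which proves the result.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $N\ge3000$ and $\kappa\ge2$, and let $\mathcal{A}$ be the set of $N\times N$ complex matrices whose eigenvalues lie in $1\le|z|\le\kappa$.
\begin{enumerate}[label=(\roman*)]
\item There is a scheme with prescribed coefficients, no transpositions and $O(N\log\kappa)$ products such that, for every $A\in\mathcal{A}$, we have $\rho(I-AX)\le1/2$ with probability at least $1/2$.
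\item For every scheme with prescribed coefficients and at most $\frac1{100}N\log\kappa$ products, there is $A\in\mathcal{A}$, with $\log\|A\|=O((N\log\kappa)^2)$, for which this probability is less than $1/2$. If the scheme uses no transpositions, then $A$ can be taken diagonal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Start from $Y=e^{\ii\theta}I/\kappa$, with $\theta$ uniform, and iterate the damped step with the constant parameter $h=\pi/(800N)$. Each eigenvalue violates the angle condition of Lemma~\ref{lem:damped} with probability $1/(2N)$. If none does, then after $O(h^{-1}\log\kappa)$ steps every eigenvalue $x$ of $AY$ satisfies $|1/x-1|\le1/4$. Hence $|1-x|\le1/3$.

(ii) Put $L=\log\kappa$ and $m=\lfloor NL/100\rfloor$, so that $m\ge\max\{20,L\}$. By averaging, it suffices to find a random matrix on which every deterministic scheme with at most $m$ products succeeds with probability less than $1/2$.

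Without transpositions, $I-AX$ is a polynomial in $A$ to which Lemma~\ref{lem:area} applies. Take $A$ diagonal, with independent entries distributed as $\lambda$ in that lemma. The probability of success is at most $\exp(-NL/(8\pi m))<1/2$.

In the general case, $(I-AX)^4=E(A,A^*)$, where $E$ is a noncommutative polynomial of degree at most $2^{m+3}$. The scalar polynomial $F(z)=E(z,1)$ satisfies $F(0)=1$. Let $A$ be block diagonal, with $\lfloor N/2\rfloor$ independent blocks
\[
B=\begin{pmatrix}\lambda&\sqrt{\tau-|\lambda-1|^2}\\0&1\end{pmatrix},
\]
and one more diagonal entry $1$ if $N$ is odd. Here $\lambda$ is as in Lemma~\ref{lem:area}, and $\tau$ is independent of it and as in Lemma~\ref{lem:scales}, with $\tau_0=\kappa^2$. Then $A\in\mathcal{A}$ and $\log\|A\|=O(m^2)$.

A diagonal similarity transforms the pair $(B,B^*)$ into
\[
P_\tau=\begin{pmatrix}\lambda&\tau-|\lambda-1|^2\\0&1\end{pmatrix},\qquad
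Q=\begin{pmatrix}\bar\lambda&0\\1&1\end{pmatrix}.
\]
For fixed $\lambda$, the trace and the determinant of $E(P_\tau,Q)$ are polynomials in $\tau$ of degree at most $2^{m+4}$. At $\tau=0$, the vector $(\bar\lambda-1,1)^{\mathsf T}$ is an eigenvector of $P_0$ with eigenvalue $1$, and of $Q$ with eigenvalue $\bar\lambda$. On the quotient space, these matrices act as $\lambda$ and $1$. So $F(\lambda)$ is an eigenvalue of $E(P_0,Q)$.

Suppose that $|F(\lambda)|>1/2$. The characteristic equation then shows that
\[
|\operatorname{tr}E(P_0,Q)|>\tfrac14\qquad\text{or}\qquad|\det E(P_0,Q)|>\tfrac1{16}.
\]
On the other hand, success on the block implies $\rho(E(P_\tau,Q))\le1/16$. The trace of $E(P_\tau,Q)$ then has modulus at most $1/8$, and its determinant has modulus at most $1/256$. Dividing the appropriate one by its value at $\tau=0$, we obtain a polynomial $G$ with $G(0)=1$ such that success implies $|G(\tau)|\le1/2$.

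By Lemmas~\ref{lem:area} and~\ref{lem:scales}, each block therefore fails with probability at least $L/(16\pi m)$. The blocks are independent, so the probability of success is at most
\[
\exp\Big(-\frac{\lfloor N/2\rfloor L}{16\pi m}\Big)\le e^{-0.9}<\frac12.\qedhere
\]
\end{proof}

For fixed $\kappa$, the matrices in (ii) satisfy $\log\log(3+\|A\|)=O(\log N)$. By \eqref{eq:cost}, the rotated scheme \eqref{eq:scheme} attains $\|I-AX\|\le1/2$ on them with $O(N^{1+1/(d-1)})$ products, with probability at least $1/2$. No scheme with prescribed coefficients can do so with $o(N)$ products.

\section{Conclusions}\label{sec:conclusions}

In exact arithmetic, one fixed polynomial iteration computes the inverse or the Drazin inverse of every complex square matrix, from arbitrary initial matrices and with no information on the norm, the index or the spectrum. No one-step polynomial scheme can do this, whatever its order or its stability on the real line. For randomly rotated spectra in a fixed annulus, the proposed family approaches the optimal exponent of $N$ among schemes whose coefficients do not depend on the matrix.

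These results determine what sums and products can achieve, and they do not give a floating-point method. The scalars in \eqref{eq:pulse} have exponentially many digits, their recurrence is sensitive to perturbations, and the constants are large. Theorem~\ref{thm:onestep} shows that at least one auxiliary variable is needed, while the construction uses fourteen. We do not know the least possible number.

\begin{thebibliography}{99}

\bibitem{Schulz} G. Schulz, ``Iterative Berechnung der reziproken Matrix,'' \emph{Z. Angew. Math. Mech.}, vol.~13, pp.~57--59, 1933.

\bibitem{BC} A. Ben-Israel and D. Cohen, ``On iterative computation of generalized inverses and associated projections,'' \emph{SIAM J. Numer. Anal.}, vol.~3, pp.~410--419, 1966.

\bibitem{WW} Y. Wei and H. Wu, ``The representation and approximation for Drazin inverse,'' \emph{J. Comput. Appl. Math.}, vol.~126, pp.~417--432, 2000.

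\bibitem{SS} F. Soleymani and P. S. Stanimirovi\'c, ``A higher order iterative method for computing the Drazin inverse,'' \emph{The Scientific World Journal}, article 708647, 2013.

\bibitem{BG} A. Ben-Israel and T. N. E. Greville, \emph{Generalized Inverses: Theory and Applications}, 2nd ed. Springer, 2003.

\bibitem{CRT} A. Cordero, B. Rani, and J. R. Torregrosa, ``A higher order family of iterative methods for approximating inverse and generalized inverse matrices,'' arXiv:2610.07064, 2026.

\bibitem{Smale} S. Smale, ``On the efficiency of algorithms of analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~13, pp.~87--121, 1985.

\bibitem{McM} C. McMullen, ``Families of rational maps and iterative root-finding algorithms,'' \emph{Ann. of Math.}, vol.~125, pp.~467--493, 1987.

\bibitem{ShS} M. Shub and S. Smale, ``On the existence of generally convergent algorithms,'' \emph{J. Complexity}, vol.~2, pp.~2--11, 1986.

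\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.

\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.

\bibitem{CEMMU} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, ``A new angle on matrix-vector complexity,'' arXiv:2611.31955, 2026.

\bibitem{Branicky} M. S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~138, pp.~67--100, 1995.

\bibitem{GCB} D. S. Gra\c{c}a, M. L. Campagnolo, and J. Buescu, ``Computability with polynomial differential equations,'' \emph{Adv. Appl. Math.}, vol.~40, pp.~330--349, 2008.

\bibitem{McWeeny} R. McWeeny, ``Some recent advances in density matrix theory,'' \emph{Rev. Mod. Phys.}, vol.~32, pp.~335--369, 1960.

\bibitem{PS} V. Pan and R. Schreiber, ``An improved Newton iteration for the generalized inverse of a matrix, with applications,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~12, pp.~1109--1130, 1991.

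\bibitem{GM} J. B. Garnett and D. E. Marshall, \emph{Harmonic Measure}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
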